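# Beachcombers Who Start Apart: Lower Bounds for Online Walking and Searching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Beachcombers' Problem of Czyzowicz, Gąsieniec, Georgiou, Kranakis and MacQuarrie, robots with individual walking and searching speeds must search every point of a domain. When all robots start at the origin of a semi-line, a single schedule searches every segment $[0,L]$ of integer length within twice the optimal time. We show that the factor 2 cannot be extended to arbitrary starting positions. Throughout, the domain and the team are known, only the radius $L$ to be searched is unknown, and ratios are worst-case over all finite teams, with no limit on computation.

On the semi-line we prove that the best deterministic competitive ratio lies between $\frac83\sqrt[4]{2}\approx3.171$ and $4$. The best randomized ratio lies between $e$ and $2/\ln 2\approx2.885$, and it equals $e$ if robots may move only away from the origin. For general networks we determine both ratios exactly. The deterministic ratio is $3+2\sqrt2\approx5.828$, and the randomized ratio is $\min_{q>1}(q+1)/\ln q\approx3.591$. All these bounds remain valid when every point must be searched by $f+1$ different robots in order to tolerate $f$ faults.

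**Key words and phrases.** Competitive Ratio, Faults, Lower Bound, Mobile Robots, Network, Online Bidding, Searching, Walking.

## 1 Introduction

A team of robots has to inspect all points within distance $L$ of a root, without being told $L$. Each robot can *search*, which is slow, or *walk*, which is faster but inspects nothing. We want one schedule that, for every $L$, is almost as fast as the best schedule designed for that $L$.

Czyzowicz et al. [1] introduced this problem for robots that start together at the origin of a semi-line. Their algorithm LeapFrog loses a factor of at most 2. They closed their paper by asking about other topologies, different initial positions and faulty robots. We take up the online side of these three questions.

The analysis of LeapFrog relies on the fact that the optimal schedules for different lengths are scaled copies of one another. This fails when the robots start apart, since a robot may then have quite different duties for different values of $L$. A natural remedy is to guess the optimal time and to increase the guess geometrically. Our main result is that on general networks nothing better is possible. We also show that the factor 2 is already lost on the semi-line.

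### 1.1 Preliminaries

A *domain* is either the semi-line $[0,\infty)$ with root $0$, or a *network*, that is, a finite connected graph with positive edge lengths and a root vertex. Interior points of edges belong to the network. Let $D_L$ be the set of points within distance $L$ of the root. As in [1], $L$ is a positive integer. In a network we consider $L$ only up to the first value for which $D_L$ is the whole network.

A *team* is a finite set of robots. Robot $r_i$ has a starting point $p_i$, a walking speed $w_i$ and a searching speed $s_i$, where $0<s_i<w_i$. A *schedule* prescribes to each robot a sequence of walking, searching and waiting moves that respect these speed limits, with finitely many moves in any bounded time. Following [1], put
$$\delta_i=\frac1{s_i}-\frac1{w_i}.$$
If by time $t$ robot $r_i$ has travelled a total distance $d$ and searched a set of length $m$, then
$$t\ \ge\ \frac{d}{w_i}+\delta_i m. \tag{1}$$
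Equality holds if the robot always moves at full speed and searches nothing twice.

For a given schedule, $T(L)$ is the time at which all of $D_L$ has been searched. Let $\mathrm{OPT}(L)$ be the infimum of $T(L)$ over all schedules. Both functions are non-decreasing.

**Definition 1 (Online Beachcombers' Problem with arbitrary starts).** Given a domain and a team, a schedule is *$c$-competitive* if $T(L)\le c\cdot\mathrm{OPT}(L)$ for every $L$. A random schedule is $c$-competitive if $\mathbb E\,T(L)\le c\cdot\mathrm{OPT}(L)$ for every $L$.

As in [1], the schedule does not depend on $L$, and there is no additive term. Robots may start or move outside $D_L$, and they cannot sense its boundary.

We also consider two variants. *One-way* robots on the semi-line move only to the right. In the *$f$-fault* variant, a point counts as searched once $f+1$ different robots have searched it. Each restriction applies to the offline optimum as well, and we assume that every $\mathrm{OPT}(L)$ is finite.

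### 1.2 Related Work

For a common start on the semi-line, [1] gives an optimal offline algorithm and conjectures that the online ratio 2 is best possible. Bampas, Czyzowicz, Ilcinkas and Klasing [2] confirmed this for deterministic schedules by proving that LeapFrog is optimal. Several starting points are studied in [2,3], which give NP-hardness results and approximation algorithms for offline problems. Offline exploration by single-speed robots with given positions, deadlines and faults is treated in [4]. We know of no earlier analysis of the online problem with arbitrary starts.

In classical linear search [5,6], and in its version with faulty robots [7], the benchmark is the distance to a single target. The deterministic bound 9 for linear search yields a lower bound of 3 for our problem on networks. Indeed, one robot with nearly equal speeds, placed in the middle of a long path, travels $3L$ offline.

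Geometric guessing with a random shift is a standard technique [5,6,8,9]. The constant $3.591\ldots$ is familiar from randomized linear search and from the minimum latency problem [6,8]. The work closest in method to our main result is that of Chrobak, Kenyon, Noga and Young [9], who prove tight bounds for incremental medians by extracting an *online bidding* strategy from any solution. We follow the same plan, with a different construction and extraction argument.

Two further ideas have precedents. Trees with widely separated scales appear in the hardness proof for non-uniform $k$-center [10]. Our lower bound $e$ uses nested sets of eligible robots, like the bound $e$ for hierarchical load balancing of Bar-Noy, Freund and Naor [11].

### 1.3 Outline and Results of the Paper

Write
$$\gamma=\min_{q>1}\frac{q+1}{\ln q}\approx3.591,\qquad c^*=\frac83\sqrt[4]2\approx3.171 .$$
The table gives our bounds on the best ratio that can be guaranteed for all teams with arbitrary starts. They hold for every fixed number $f\ge0$ of faults.

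| Domain | Deterministic | Randomized |
|---|---|---|
| Semi-line | between $c^*$ and $4$ | between $e$ and $2/\ln2$ |
| Semi-line, one-way robots | between $c^*$ and $4$ | exactly $e$ |
| All networks | exactly $3+2\sqrt2$ | exactly $\gamma$ |

In particular, randomization strictly improves the worst-case ratio in each row. The lower bounds use large teams. The upper bounds use near-optimal offline schedules, and we do not claim that they can be computed in polynomial time.

Section 2 gives the algorithms. Sections 3 and 4 prove the lower bounds for the semi-line and for networks, and Section 4.3 extends them to faulty robots. Section 5 lists open problems. Two auxiliary lemmas are proved in the Appendix.

## 2 The Online Search Algorithms

Fix $q>1$ and $\xi\in[0,1)$, and put $t_k=q^{k+\xi}$ for $k\in\mathbb Z$. Let $\ell_k$ be the largest $L$ with $\mathrm{OPT}(L)<t_k$, or $0$ if there is none. Call phase $k$ *active* if $\ell_k>\ell_{k-1}$. A team searches a bounded length per unit of time, so each $\ell_k$ is finite and there is a first active phase. For each active phase, fix a schedule $\mathcal A_k$ that searches $D_{\ell_k}$ and stops by time $t_k$.

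Let $k(L)$ be the first index $k$ with $t_k>\mathrm{OPT}(L)$. This phase is active and $L\le\ell_{k(L)}$. If $\xi$ is uniformly distributed, then $\log_q(t_{k(L)}/\mathrm{OPT}(L))$ is uniform on $(0,1]$. Hence
$$t_{k(L)}\le q\cdot\mathrm{OPT}(L),\qquad \mathbb E\,t_{k(L)}=\frac{q-1}{\ln q}\,\mathrm{OPT}(L). \tag{2}$$

The first algorithm works in any domain.

> **Algorithm Return** (robot $r$)
> 1. **for** each active phase $k$, in increasing order, **do**
> 2. &emsp; perform the moves of $r$ in $\mathcal A_k$;
> 3. &emsp; walk back to the starting point along the same route.

On the semi-line the return trips can be avoided. For a fixed robot $r$, let $A_k$ be the part of $[\ell_{k-1},\ell_k]$ that it searches in $\mathcal A_k$. Put $A_k=\emptyset$ for inactive phases.

> **Algorithm Sweep** (robot $r$)
> 1. let $j$ be the first index with $A_j\neq\emptyset$, and stay idle if there is none;
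> 2. follow $\mathcal A_j$ until all of $A_j$ has been searched;
> 3. move right at full speed, searching $A_{j+1},A_{j+2},\dots$ and walking elsewhere.

**Theorem 1.** *The following hold for every $f\ge0$, with suitable $q$.*

*(a) In every domain, Return is $(3+2\sqrt2)$-competitive, and its randomized version is $\gamma$-competitive.*

*(b) On the semi-line, Sweep is $4$-competitive, and its randomized version is $(2/\ln2)$-competitive.*

*(c) For one-way robots, randomized Sweep is $e$-competitive.*

*Proof.* In both algorithms, a point that is new in phase $k$ is searched by every robot that searches it in $\mathcal A_k$. So for any $f$ it suffices to bound the time by which each robot has done its searching for all phases up to $k=k(L)$.

(a) This time is at most
$$2\sum_{h<k}t_h+t_k=\frac{q+1}{q-1}\,t_k .$$
By (2), the deterministic ratio is at most $q(q+1)/(q-1)$, which is $3+2\sqrt2$ for $q=1+\sqrt2$. The randomized ratio is at most $(q+1)/\ln q$.

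(b) Consider a robot with parameters $p,w,\delta$ and first index $j\le k$. It ends step 2 by time $t_j$, at a point $z\le\ell_j$ with $|z-p|/w\le t_j$. Let $m\le k$ be the last index with $A_m\ne\emptyset$. If $m=j$, the robot is done by time $t_j$. Otherwise put $b=\max A_m$. The robot is then done by time
$$t_j+\frac{b-z}{w}+\delta\sum_{j<h\le m}|A_h| . \tag{3}$$
Applying (1) to the schedules $\mathcal A_h$ gives $\delta|A_h|\le t_h$ and $|b-p|/w+\delta|A_m|\le t_m$. Since $b-z\le|b-p|+|z-p|$, the quantity (3) is at most
$$2t_j+\sum_{j<h\le m}t_h .$$
For $q=2$ this equals $2t_m\le2t_k$. Both claims now follow from (2).

(c) Here $z\ge p$, so $b-z\le b-p$, and (3) is at most $\sum_{h\le k}t_h=t_k\,q/(q-1)$. By (2) the ratio is at most $q/\ln q$. Take $q=e$. ∎

For single-speed robots, that is, for $\delta=0$, the quantity (3) is at most $2t_j+t_m\le3t_k$. Sweep then has ratio arbitrarily close to 3. The lower bound $c^*>3$ of the next section therefore depends on the robots having two speeds.

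## 3 Competitiveness of Searching a Semi-line

Until Section 4.3 we take $f=0$.

### 3.1 Patches and Carpets

Many slow robots, spread densely, can search most of a domain almost at once while being useless elsewhere. This lets us decide where the real work lies. *Patches* are finitely many disjoint closed segments, each contained in an edge or in the semi-line.

**Lemma 1.** *Let $G$ be a network or a bounded initial segment of the semi-line, with given patches. Let $Y$ be the closure of the part of $G$ outside the patches. For all $\varepsilon,\eta,H>0$ there is a team, called a carpet, with the following properties.*

*(a) It can search $Y$ within time $\varepsilon$. On the semi-line it can do so moving only to the right.*

*(b) In every schedule, its robots stay within distance $\eta$ of $Y$ until time $H$.*

On the semi-line with $N$ patches, the carpet can therefore search at most a length $2N\eta$ of the patches by time $H$.

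In the two constructions below, all robots outside the carpet start at the origin. The offline schedules move only to the right, while the online schedules are unrestricted. So each lower bound holds both with and without the one-way restriction.

### 3.2 Deterministic Schedules

We spread the work with density proportional to $1/x$, and we give the $i$-th robot a walking speed proportional to $1/i^3$. Offline, the position at which a robot works can be adapted to $L$. Online, its total work is limited by the deadline at the last place where it works.

Fix a rational $q>1$ and an integer $N\ge1$. Put
$$M=q^N,\qquad h=4\ln q,\qquad x_j=q^{-4j}\quad(0\le j\le N).$$
Choose a rational $\theta$ with $0<\theta<hx_N$, and put $\delta=h/\theta$. The patches are
$$P_j=[x_j,L_j],\qquad L_j=x_j+\theta\qquad(1\le j\le N).$$
They are numbered from right to left. They are disjoint because $L_j<x_j(1+h)\le x_{j-1}$. The $L_j$ are rational, and multiplying all lengths and speeds by a common denominator makes them integers without changing any time. We therefore treat them as admissible values of $L$.

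Let $n=\lceil2M^2\rceil$. Place robots $r_0,\dots,r_n$ at the origin, with
$$\frac1{w_0}=q-1,\qquad\frac1{w_i}=\frac{i^3}{6}\quad(i\ge1),\qquad\frac1{s_i}=\frac1{w_i}+\delta\quad(i\ge0).$$
Add a carpet for $[0,L_1]$ that can search everything outside the patches within time $1/M$, and that can search at most a length $1/\delta$ of the patches by time $4$.

**Lemma 2.** *For $1\le j\le N$ we have $\mathrm{OPT}(L_j)\le q^2x_j^{1/4}$.*

*Proof.* Define $\varphi$ on $[x_N,1)$ by
$$\varphi(x)=x_k+\frac{\ln(x/x_k)}{\delta}\qquad\text{for }x\in[x_k,x_{k-1}).$$
This function maps $[x_k,x_{k-1})$ increasingly onto $[x_k,L_k)$. On that interval its derivative is $1/(\delta x)<1$, so $\varphi(x)\le x$. Moreover, $\delta|\varphi(J)|=\int_Jdx/x$ for every interval $J\subseteq[x_N,1)$.

Put $t=q^{1-j}$, so that $t^4=x_{j-1}$ and $1/M\le t\le1$. Let
$$g(y)=1+y+\frac{y^2}2+\frac{y^3}6,\qquad\psi(y)=\frac{y^3}{6g(y)},\qquad a_i=\frac{t^4}{g(ti)} .$$
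The function $\psi$ is increasing on $[0,\infty)$, and $(\ln g)'=1-\psi$. The sequence $a_i$ decreases from $a_0=x_{j-1}$, and $a_{n+1}\le6t/n^3\le M^{-4}=x_N$.

Let $r_i$ move right and search the closure of $\varphi\big([a_{i+1},a_i)\cap[x_N,1)\big)$. Together these sets cover all patches in $[0,L_j]$. Robot $r_i$ need not go beyond $a_i$, so it needs time at most $a_i/w_i+\ln(a_i/a_{i+1})$. We have
$$\ln\frac{a_i}{a_{i+1}}=\int_{ti}^{t(i+1)}(1-\psi(y))\,dy\ \le\ t\,(1-\psi(ti)).$$
For $i\ge1$ we have $a_i/w_i=t\,\psi(ti)$, so the time is at most $t$. For $i=0$ it is at most $(q-1)t^4+t\le qt$. The carpet searches the rest of $[0,L_j]$ within time $1/M\le t$. Finally, $qt=q^2x_j^{1/4}$. ∎

**Theorem 2.** *For every $c<c^*=\frac83\sqrt[4]2$ there is a team on the semi-line that has no deterministic $c$-competitive schedule. The same holds for one-way robots.*

*Proof.* We may assume $c\ge1$. Choose $q$ so that $C=cq^2<c^*$, and suppose that the team above has a $c$-competitive schedule. By Lemma 2,
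$$T(L_j)\le Cx_j^{1/4}<4\qquad(1\le j\le N).$$

Credit each point of the patches to the first robot that searches it, breaking ties by a fixed order. The carpet is credited with a length of at most $1/\delta$. Let $m_i$ be the length credited to $r_i$.

Suppose $m_i>0$, and let $P_j$ be the rightmost patch with a point credited to $r_i$. By time $T(L_j)$ this robot has reached $x_j$ and has searched all the points credited to it. So (1) gives
$$\delta m_i\le Cx_j^{1/4}-\frac{x_j}{w_i}. \tag{4}$$
We use (4) in three ranges of $i$.

- For $i=0$ it gives $\delta m_0\le4$.
- For $i\ge3M$ we have $x_j/w_i\ge\frac{27}6M^3x_j\ge\frac{27}6x_j^{1/4}$, because $x_j\ge M^{-4}$. The right side of (4) would be negative, so $m_i=0$.
- For $1\le i<3M$ it gives
$$\delta m_i\le\max_{v\ge0}\Big(Cv-\frac{i^3v^4}6\Big)=\frac Ki,\qquad\text{where } K=\frac{3C}4\Big(\frac{3C}2\Big)^{1/3}.$$

The patches have total length $N\theta$, and $\delta N\theta=Nh=4\ln M$. Adding up all credits yields
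$$4\ln M\le5+K\,(1+\ln(3M)). \tag{5}$$
Now $K^3=81C^4/128$ and $(c^*)^4=8192/81$, so $K<4$. Since $K$ does not depend on $N$, inequality (5) fails for large $N$. ∎

### 3.3 Randomized Schedules

**Theorem 3.** *For every $c<e$ there is a team on the semi-line that has no randomized $c$-competitive schedule. The same holds for one-way robots.*

*Proof.* Fix $q>1$, an integer $N\ge1$ and $\varepsilon\in(0,1)$. Put
$$u_k=\frac{q^{k+1}}{e\ln q}\quad(1\le k\le N),\qquad H=\frac{6u_N}{\varepsilon}.$$
The inequality $e^x\ge ex$ gives
$$u_kq^{-j}\ge k-j+1\qquad(1\le j\le k), \tag{6}$$
and in particular $u_k\ge1$.

Starting with $L_1=2$, put $w_j=L_j/\varepsilon$ and choose an integer $L_{j+1}>w_jH+1$. The patches are $P_j=[L_j-1,L_j]$ for $1\le j\le N$, this time numbered from left to right. Robot $r_j$ starts at the origin. It has walking speed $w_j$ and searching speed
$$s_j=q^{-j}-q^{-j-1}\quad(j<N),\qquad s_N=q^{-N}.$$
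Thus $\sum_{i\ge j}s_i=q^{-j}$. Add a carpet for $[0,L_N]$ that can search everything outside the patches within time $\varepsilon$, and that can search at most a length $\varepsilon$ of the patches by time $H$.

We first bound $\mathrm{OPT}(L_k)$. Distribute $P_1\cup\dots\cup P_k$ from right to left among $r_N,r_{N-1},\dots,r_1$. Give $r_j$ a length $s_ju_k$, or all that remains if this is less. By (6), for each $j\le k$ the robots $r_N,\dots,r_j$ receive all of $P_j,\dots,P_k$. Hence everything is assigned, and the share of $r_j$ lies in $[0,L_j]$. Each robot walks for time at most $\varepsilon$ and searches for time at most $u_k$. Therefore
$$\mathrm{OPT}(L_k)\le(1+\varepsilon)u_k .$$

Now take any schedule with $T(L_N)\le H$. Robot $r_j$ cannot reach a patch $P_i$ with $i>j$ by time $H$. So, apart from a total length of $\varepsilon$, each point of each patch $P_i$ is searched by some $r_j$ with $j\ge i$, by time $T(L_i)\le T(L_j)$. It follows that
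$$N-\varepsilon\le\sum_{j=1}^Ns_jT(L_j). \tag{7}$$

For a $c$-competitive random schedule with $c<e$, Markov's inequality shows that $T(L_N)\le H$ with probability at least $1-\varepsilon$. Hence (7) implies
$$(1-\varepsilon)(N-\varepsilon)\le c(1+\varepsilon)\sum_{j=1}^Ns_ju_j=c(1+\varepsilon)\,\frac{(N-1)(q-1)+q}{e\ln q}.$$
Choose $q$ so close to 1 that $c(q-1)<e\ln q$. The last inequality then fails for small $\varepsilon$ and large $N$. ∎

## 4 Competitiveness of Searching a Network

We now build networks on which every competitive schedule pays for a sequence of guesses and return trips, just as Algorithm Return does. The obstacle is that different robots may follow different sequences of guesses and make up for one another's omissions. We overcome it by nesting the choices of the robots in a tree. A descent through this tree finds guesses that some single robot must pay for.

### 4.1 The Construction

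Fix $q\in(1,2)$, an integer $N\ge2$ and a horizon $H\ge1$. Put
$$\varepsilon=q-1,\qquad b_i=q^{i-1}\quad(1\le i\le N),\qquad B=b_N .$$
A *word* is a possibly empty sequence of distinct labels from $\{1,\dots,N\}$. Let $F(\sigma)$ be the set of labels that do not occur in the word $\sigma$. We use speeds $W_0>\dots>W_N$, to be fixed below.

**The tree.** For each word $\sigma$, of length $k$ say, there is a vertex $v_\sigma$. A robot $r_\sigma$ starts there, with walking speed $W_k$ and searching speed $W_k/2$. For each $i\in F(\sigma)$, join $v_\sigma$ to its child $v_{\sigma i}$ by an edge of length $W_kb_i$.

If the label $N$ occurs in $\sigma$, define
$$\operatorname{rank}(\sigma)=1+\max F(\sigma)\in\{1,\dots,N\},\qquad\text{where }\max\emptyset=0 .$$
In this case attach to $v_\sigma$ an edge of length $2W_kH$, called the *stem*. To the far end of the stem attach an edge of length $\operatorname{rank}(\sigma)$, called the *tail*. The last unit of the tail is the patch $P_\sigma$, and the free end of the tail is its *tip*.

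**The speeds.** Put $W_N=1$. For $k=N-1,\dots,0$, choose $W_k>HW_{k+1}$ so large that, for every word $\tau$ of length $k+1$, the whole subtree at $v_\tau$ can be toured in time $\varepsilon$ at speed $W_k/2$. Stems and tails count as part of this subtree. The choice is possible because the subtree depends only on $W_{k+1},\dots,W_N$.

**The root.** Subdivide all edges except the tails into pieces of length at most 1. Add a new vertex $o$, which is the root of the domain. Join it to every vertex other than the tips by an edge of the same integer length $R>W_0H$. The points of $P_\sigma$ are then at distances from $R+\operatorname{rank}(\sigma)-1$ to $R+\operatorname{rank}(\sigma)$ from $o$.

Put $L_u=R+u$ for $1\le u\le N$. The ball $D_{L_u}$ contains all patches of rank at most $u$. It meets any other patch at most in that patch's inner endpoint.

**The carpet.** Apply Lemma 1 with parameters $\varepsilon$, $H$ and $\eta=1/2$. No carpet robot can reach a tip by time $H$.

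**Lemma 3.** *For $1\le u\le N$ we have $\mathrm{OPT}(L_u)\le qb_u$.*

*Proof.* Each robot $r_\sigma$ with $u\in F(\sigma)$ walks to $v_{\sigma u}$ and searches the whole subtree there. This takes time at most $b_u+\varepsilon\le qb_u$.

If $P_\tau$ has rank at most $u$, then $u\notin F(\tau)$. So $\tau$ has a prefix of the form $\sigma u$, and $r_\sigma$ searches $P_\tau$. The carpet searches the rest of the ball. ∎

**Lemma 4.** *If a robot reaches the tip of $P_\tau$ by time $H$, then $\tau$ has a prefix $\sigma i$ such that this robot is $r_\sigma$ and it has passed through $v_{\sigma i}$.*

*Proof.* The robot does not belong to the carpet, so it is some $r_\sigma$. Let $k$ be the length of $\sigma$. The robot travels at most $W_kH<R$, so it never reaches $o$ and cannot use the edges at $o$ as shortcuts.

It cannot reach the parent of $v_\sigma$, if there is one, because the edge to it has length at least $W_{k-1}>W_kH$. Nor can it traverse its own stem. Hence every tip that it reaches lies in the subtree of a child $v_{\sigma i}$, and it enters that subtree through $v_{\sigma i}$. ∎

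### 4.2 Every Schedule Pays for a Sequence of Guesses

**Lemma 5.** *For every schedule with $T(L_N)\le H$ there are numbers $\beta_1<\dots<\beta_m=B$ among $b_1,\dots,b_N$ with the following property. For every $u$, if $\beta_k$ is the first of these numbers that is at least $b_u$, then*
$$T(L_u)\ \ge\ Q_k:=2(\beta_1+\dots+\beta_{k-1})+\beta_k .$$

*Proof.* Call the step from $\sigma$ to $\sigma i$ *$u$-late* if $r_\sigma$ has not reached $v_{\sigma i}$ by time $T(L_u)$. A $u$-late step is also $u'$-late for every $u'<u$.

Start at the empty word and process $u=N,N-1,\dots,1$ in this order. At stage $u$, extend the current word by $u$-late steps for as long as this is possible. Let $\sigma_u$ be the resulting word, and put $F_u=F(\sigma_u)$. The word only grows, so
$$F_1\subseteq F_2\subseteq\dots\subseteq F_N .$$
Every step of $\sigma_u$ was taken at a stage $u'\ge u$, and is therefore $u$-late.

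We claim that $F_u$ contains a label that is at least $u$. Otherwise the patch $P_{\sigma_u}$ exists and has rank at most $u$. Its tip is then searched by time $T(L_u)\le H$. By Lemma 4, some step of $\sigma_u$ is not $u$-late, a contradiction.

No $u$-late step leaves $\sigma_u$. So by time $T(L_u)$ the single robot $r_{\sigma_u}$ has visited all children of $v_{\sigma_u}$. It cannot reach $o$, so it has traversed every edge leading to a child, and all but one of them in both directions. Hence
$$T(L_u)\ \ge\ \operatorname{cost}(F_u),\qquad\text{where }\operatorname{cost}(F)=2\sum_{i\in F}b_i-\max_{i\in F}b_i . \tag{8}$$
Adding a label to a non-empty set $F$ does not decrease its cost.

Put $\mu_u=\max F_u$. Then $\mu_1\le\dots\le\mu_N=N$ and $\mu_u\ge u$. Let $\beta_1<\dots<\beta_m$ be the distinct values among $b_{\mu_1},\dots,b_{\mu_N}$.

If $\beta_k$ is the first of them that is at least $b_u$, then $\beta_k\le b_{\mu_u}$. So each of $\beta_1,\dots,\beta_k$ equals $b_{\mu_{u'}}$ for some $u'\le u$, and $\mu_{u'}\in F_{u'}\subseteq F_u$. Therefore $\operatorname{cost}(F_u)\ge Q_k$, and (8) completes the proof. ∎

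It remains to bound the cost of a sequence of guesses. The next lemma adapts standard calculations for online bidding and linear search [5,6,9].

**Lemma 6.** *Let $1=\beta_0\le\beta_1<\dots<\beta_m=B$, and define $Q_k$ as in Lemma 5.*

*(a) If $1<C<3+2\sqrt2$ and $Q_k\le C\beta_{k-1}$ for all $1\le k\le m$, then $B$ is bounded by a function of $C$.*

*(b) For every such sequence,*
$$\sum_{k=1}^mQ_k\Big(\frac1{\beta_{k-1}}-\frac1{\beta_k}\Big)+\frac{Q_m}B\ \ge\ \gamma\ln B-1 .$$

**Theorem 4.** *For every $c<3+2\sqrt2$ there are a network and a team that have no deterministic $c$-competitive schedule. For every $c<\gamma$ there are a network and a team that have no randomized $c$-competitive schedule. In both cases, deleting the root vertex from the network leaves a tree.*

*Proof.* We may assume $c\ge1$.

*Deterministic schedules.* Choose $q$ with $C=cq^2<3+2\sqrt2$, and take $H=6B$. By Lemma 3, a $c$-competitive schedule satisfies $T(L_u)\le cqb_u$ for all $u$. In particular $T(L_N)\le H$, so Lemma 5 applies.

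Taking $u=1$ gives $Q_1\le cq\le C$. For $k\ge2$, take the index $u$ with $b_u=q\beta_{k-1}$. The first guess that is at least $b_u$ is $\beta_k$, so $Q_k\le C\beta_{k-1}$. By Lemma 6(a), the number $B=q^{N-1}$ is bounded independently of $N$. This is false for large $N$.

*Randomized schedules.* Choose $q$ with $cq^2<(1-\varepsilon)\gamma$, recalling that $\varepsilon=q-1$, and take $H=8B/\varepsilon$. For $x\in[1,B]$, let $u(x)$ be the least index with $b_{u(x)}\ge x$. Then $b_{u(x)}\le qx$. Define
$$\Phi=\int_1^B\frac{T(L_{u(x)})}{x^2}\,dx+\frac{T(L_N)}B .$$
By Lemma 3, a $c$-competitive random schedule satisfies $\mathbb E\,\Phi\le cq^2(\ln B+1)$. It also satisfies $\mathbb E\,T(L_N)\le8B$, so $T(L_N)\le H$ with probability at least $1-\varepsilon$.

On this event, Lemma 5 gives $T(L_{u(x)})\ge Q_k$ for $x\in(\beta_{k-1},\beta_k]$, where $\beta_0=1$. It also gives $T(L_N)\ge Q_m$. Hence $\Phi\ge\gamma\ln B-1$ by Lemma 6(b). Since $\Phi$ is never negative,
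$$(1-\varepsilon)(\gamma\ln B-1)\le cq^2(\ln B+1).$$
This is false for large $N$. ∎

### 4.3 Faulty Robots

**Proposition 1.** *Theorems 2, 3 and 4 hold in the $f$-fault variant, for every $f\ge0$.*

*Proof.* Each proof uses finitely many radii, together with a positive upper bound on the optimum for each of them. Add $f$ robots at the root. Make each of them fast enough to search the largest of these balls alone, within the smallest of these bounds. The same upper bounds then hold for the $f$-fault optimum.

Now take any schedule for the enlarged team. A point searched by $f+1$ different robots has been searched by at least one original robot. Deleting the added robots therefore leaves a schedule for the original problem whose completion times are no larger. The proofs apply to this schedule unchanged. ∎

Together with Theorem 1, this establishes every entry of the table in Section 1.3.

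## 5 Conclusion and Open Problems

The factor 2 of LeapFrog depends on the common starting point. With arbitrary starts, the optimal ratios over all networks are $3+2\sqrt2$ for deterministic schedules and $\gamma\approx3.591$ for randomized ones. For one-way robots on the semi-line, the optimal randomized ratio is $e$. None of these values changes when faults must be tolerated.

Two gaps remain on the semi-line. We have placed the deterministic ratio only between $3.171$ and $4$, and the randomized ratio for two-way robots only between $e$ and $2/\ln2$. Our network construction uses the edges at the root to order the patches by distance, so it does not settle the ratios on trees. It would also be interesting to know how the ratios depend on the number of robots.

## References

1. Czyzowicz, J., Gąsieniec, L., Georgiou, K., Kranakis, E., MacQuarrie, F.: The Beachcombers' Problem: walking and searching with mobile robots. Theor. Comput. Sci. 608 (2015). arXiv:1304.7693
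2. Bampas, E., Czyzowicz, J., Ilcinkas, D., Klasing, R.: Beachcombing on strips and islands. Theor. Comput. Sci. 806 (2020)
3. Czyzowicz, J., Gąsieniec, L., Georgiou, K., Kranakis, E., MacQuarrie, F.: The multi-source Beachcombers' Problem. In: ALGOSENSORS (2014)
4. Czyzowicz, J., Godon, M., Kranakis, E., Labourel, A., Markou, E.: Exploring graphs with time constraints by unreliable collections of mobile robots. arXiv:1710.00775
5. Beck, A., Newman, D.J.: Yet more on the linear search problem. Israel J. Math. 8 (1970)
6. Kao, M.-Y., Reif, J.H., Tate, S.R.: Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. Inf. Comput. 131 (1996)
7. Kupavskii, A., Welzl, E.: Lower bounds for searching robots, some faulty. arXiv:1707.05077
8. Goemans, M., Kleinberg, J.: An improved approximation ratio for the minimum latency problem. In: SODA (1996)
9. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica 50 (2008). arXiv:cs/0504103
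10. Chakrabarty, D., Goyal, P., Krishnaswamy, R.: The non-uniform $k$-center problem. In: ICALP (2016)
11. Bar-Noy, A., Freund, A., Naor, J.: On-line load balancing in a hierarchical server topology. SIAM J. Comput. 31 (2001)

## A Appendix

### A.1 Proof of Lemma 1

Put $w=\eta/H$ and $s=w/2$. Cut $Y$ into finitely many segments of length at most $s\varepsilon$. Place a robot with speeds $w$ and $s$ at one end of each segment, using the left end on the semi-line. Each robot can search its segment within time $\varepsilon$. By time $H$ it travels at most $wH=\eta$. ∎

### A.2 Proof of Lemma 6

**(a)** We use ratios of partial sums, as in the argument that [9] attributes to Azar. Put $S_k=\beta_1+\dots+\beta_k$ and $S_0=0$, so that $Q_k=S_k+S_{k-1}$. For $k\ge2$ let $y_k=S_k/S_{k-1}>1$.

Dividing the hypothesis by $S_{k-1}$ gives $y_2\le C-1$ if $m\ge2$. For $3\le k\le m$ it gives
$$y_k\le C-1-\frac C{y_{k-1}}\le y_{k-1}-\Delta,\qquad\text{where }\Delta=2\sqrt C-C+1 .$$
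The second inequality uses $y+C/y\ge2\sqrt C$. Since $1<\sqrt C<1+\sqrt2$, we have $\Delta>0$. Therefore $m\le2+C/\Delta$. Finally, $\beta_k\le Q_k\le C\beta_{k-1}$ gives $B\le C^m$.

**(b)** We have $Q_1=\beta_1$, and $Q_k-Q_{k-1}=\beta_k+\beta_{k-1}$ for $k\ge2$. Put $Q_0=0$. Summation by parts turns the left side of the claimed inequality into
$$\sum_{k=1}^m\frac{Q_k-Q_{k-1}}{\beta_{k-1}}=\sum_{k=1}^m\Big(1+\frac{\beta_k}{\beta_{k-1}}\Big)-1 .$$
By the definition of $\gamma$, we have $1+x\ge\gamma\ln x$ for all $x\ge1$. So this expression is at least
$$\gamma\sum_{k=1}^m\ln\frac{\beta_k}{\beta_{k-1}}-1=\gamma\ln B-1 .\qquad∎$$
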